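# A sharp perturbation threshold for nearest neighbour imputation under single index models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shao and Wang (2019) state that nearest neighbour imputation on an estimated single index gives an asymptotically normal mean whenever the index estimator is asymptotically linear. We show that this fails for some such estimators, and we determine how much random perturbation of the index repairs it. We assume ignorable sampling and nonresponse, bounded relative weights, a bounded and mildly smooth covariate density, a smooth link, and moment conditions. If the perturbation radius $\delta_n=o(n^{-1/2})$ satisfies $\chi(n\delta_n)\log n\to0$, for an explicit function $\chi$, then normality holds with an explicit variance for every asymptotically linear index estimator. The condition is also necessary when the response probability is bounded away from 0 and 1 and the conditional variance from 0 and $\infty$. If the whole conditional distribution follows a smooth single index model, the limit theorem extends to the distribution function. Above the threshold, choosing among a growing number of perturbed indices gives one nearest neighbour file whose limit has no matching variance.

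**KEYWORDS** Conditional central limit theorem; estimated index; matching variance; quantiles; random perturbation

## 1. Introduction

Consider a sample $\mathcal S$ of $n$ units from a finite population $\mathcal P$ of $N$ units. A covariate $x_i\in\mathbb R^d$, $d\ge2$, is recorded for each sampled unit, while the outcome $y_i$ is recorded only when the response indicator $a_i$ equals 1. Nearest neighbour imputation (NNI) gives each nonrespondent the outcome of the closest respondent. Its theory for a scalar covariate was developed by Chen and Shao (2000) and Shao and Wang (2008).

For a vector covariate, Shao and Wang (2019) assumed that $E(y_i\mid x_i)=\mu(\beta'x_i)$ and measured closeness by $|\hat\beta'x_i-\hat\beta'x_j|$. Their theorem asserts that the imputed mean is asymptotically normal, with an unspecified variance. Its only requirement on $\hat\beta$ is their condition (A8):

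$$
\sqrt n(\hat\beta-\beta)=n^{-1/2}\sum_{i\in\mathcal S}\phi(x_i,y_i,a_i)+o_p(1),\qquad E\phi=0,\quad E|\phi|^2<\infty. \tag{1}
$$

The difficulty is that adjacent index values are about $1/n$ apart, whereas (1) determines $\hat\beta$ only up to $o_p(n^{-1/2})$. The remainder in (1) can therefore change almost every donor.

Related work avoids this difficulty in one of two ways. Abadie and Imbens (2006), Luo and Zhu (2017) and Chen and Han (2026) treat the matching variable as known and calculate the extra variance due to a fixed number of matches. Abadie and Imbens (2016), following Andreou and Werker (2012), round a likelihood estimator to a grid of mesh $\epsilon n^{-1/2}$ and let $\epsilon\to0$ after $n\to\infty$. That technique also underlies Yang and Kim (2017) on predictive mean matching and Galvao, Hounyo, and Lu (2026) on quantile processes. The extra variance disappears when the number of matches diverges (He & Han, 2023; Lin, Ding, & Han, 2023), but an imputed value is then no longer one observed outcome.

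This paper keeps one donor per nonrespondent and allows every estimator satisfying (1). We move $\hat\beta$ at random within a ball of radius $\delta_n$. Under conditions (C1)–(C4) below, Theorem 1 gives a condition on $\delta_n$ that yields a functional central limit theorem. Under the additional bounds (C5), the condition is also necessary. In that case, for $d\ge3$, the critical radius is $(\log n)/n$ for covariates uniform on an ellipsoid and $\log n\,(\log\log n)^{1/2}/n$ for normal covariates. In particular, (1) is not sufficient without perturbation. Theorem 2 shows that selecting one of many perturbed indices removes the matching variance. Under a distributional single index model it does so for the mean and the whole distribution function at once.

Drawing coefficients at random before matching is familiar from multiple imputation (Little, 1988), where the draws have scale $n^{-1/2}$. Choosing among candidate assignments is the idea of rerandomisation (Morgan & Rubin, 2012) and genetic matching (Diamond & Sekhon, 2013). Balanced imputation (Chauvet, Deville, & Haziza, 2011; Hasler & Tillé, 2016) reduces imputation variance by constraining the choice of donors. In our method every donor remains an exact nearest neighbour along one linear index.

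Section 2 contains the method, the theorems and their proofs. Section 3 evaluates the variance formulas in two models of Shao and Wang (2019).

## 2. Method and theory

We treat one imputation class, condition on $\mathcal S=\{1,\dots,n\}$, and normalise $|\beta|=1$. Let $w_i$ be the survey weights, $\hat N=\sum_{i\in\mathcal S}w_i$ and $v_i=nw_i/\hat N$.

For a direction $b$, let $l_b(j)=j$ if $a_j=1$. Otherwise let $l_b(j)$ be the respondent $i$ minimising $|b'x_i-b'x_j|$, with ties broken by label. The NNI estimator of $\theta_N(g)=N^{-1}\sum_{i\in\mathcal P}g(y_i)$ is

$$
T(g;b)=n^{-1}\sum_{j=1}^n v_j\,g(y_{l_b(j)}),
$$

taken to be 0 if nobody responds.

The function $g$ ranges over a class $\mathcal G$. Either $\mathcal G=\{\mathrm{id}\}$, where $\mathrm{id}(y)=y$, or $\mathcal G$ also contains all indicators $g_t(y)=I(y\le t)$. We view $T(b)=T(\cdot\,;b)$ as an element of $\ell^\infty(\mathcal G)$ with the supremum norm $\|\cdot\|$, using outer probability where needed.

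The perturbed index is

$$
\tilde\beta=\hat\beta+\delta_nU,\qquad 0\le\delta_n=o(n^{-1/2}),
$$

where $U$ is uniform on the unit ball of $\mathbb R^d$ and independent of everything else. It satisfies (1) with the same $\phi$ as $\hat\beta$.

Write $u=\beta'x$ and $\sigma^2(x)=\operatorname{var}(y\mid x)$, and let $F$ be the distribution function of $y$. Our assumptions are as follows.

**(C1)** The triples $(x_i,y_i,a_i)$, $i\in\mathcal P$, are i.i.d. and independent of the sampling, and $P(a=1\mid x,y)=\pi(x)$. For some $q>2$, $E|y|^q<\infty$. Both $|x|$ and $1/\pi(x)$ have moments of all orders.

**(C2)** The $v_i$ are uniformly bounded, $\omega_n=n^{-1}\sum v_i^2\to\omega$, and $n/N\to\rho$.

**(C3)** The covariate has a bounded density $f$. For some $\alpha\in(0,1]$, the functions $f_1=\pi f$ and $f_0=(1-\pi)f$ satisfy $\int|f_a(x+s\beta)-f_a(x)|\,dx\le C|s|^\alpha$.

**(C4)** Almost surely, $E\{g(y)\mid x\}=\mu_g(u)$ for all $g\in\mathcal G$. The derivatives $\dot\mu_g$ exist on $\mathbb R$, are equicontinuous on compact sets, and are bounded in absolute value by a common polynomial. If $\mathcal G$ contains the indicators, then $F(t)$ and $\dot\mu_{g_t}(u)$ are continuous in $t$.

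The next condition is used only for necessity.

**(C5)** $\pi(x)$ is bounded away from 0 and 1, and $\sigma^2(x)$ is bounded away from 0 and $\infty$.

Unlike Shao and Wang (2019), we do not need eight moments of $y$, continuity of $f$ and $\pi$, or their differentiability condition (A7). On the other hand, the moments of $x$ and $1/\pi$, the limits in (C2), the rate in (C3) and the regularity of $\dot\mu_g$ are additional requirements. For the indicators, (C4) requires that the distribution of $y$ depend on $x$ only through $u$.

Let $p_a$ be the marginal of $f_a$ along $\beta$. Then $p=p_0+p_1$ is the density of $u$, and $r=p_0/p_1$ is the odds of nonresponse given $u$. Put $\theta(g)=Eg(y)$, $e(g)=g(y)-E\{g(y)\mid x\}$, and

$$
\begin{aligned}
D_g&=E[\{1-a-a\,r(u)\}\,x\,\dot\mu_g(u)],\\
\zeta(g)&=\mu_g(u)-\theta(g)+a\,e(g),\\
\psi(g)&=\zeta(g)+a\,r(u)e(g)+D_g'\phi,\\
L_n(g)&=n^{-1/2}\sum_{i=1}^n\{\psi_i(g)+(v_i-1)\zeta_i(g)\}.
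\end{aligned}
$$

Let $G_0$ and $G$ be independent, tight, centred Gaussian processes on $\mathcal G$ with respective variances

$$
\begin{aligned}
\sigma_0^2(g)&=E\psi(g)^2+(\omega-1)E\zeta(g)^2-2\rho\operatorname{cov}\{\psi(g),g(y)\}+\rho\operatorname{var}g(y),\\
\tau^2(g)&=E\big[a\{\omega r(u)+r(u)^2/2\}\,e(g)^2\big].
\end{aligned}
$$

Their covariances are obtained by polarisation. We call $\tau^2$ the matching variance. For equal weights it is the extra term in Abadie and Imbens (2006).

Finally, let $x$ and $x^*$ be conditionally i.i.d. given $u$, and define

$$
\chi(s)=E\left[W\min\left\{1,\frac1{s\,p(u)\,|x-x^*|}\right\}\right],\qquad W=\{1+r(u)\}^4\{1+\sigma^2(x)\}.
$$

Roughly, $\chi(n\delta_n)$ measures the chance that two adjacent units remain adjacent after perturbation. The threshold condition is

$$
\chi(n\delta_n)\log n\to0. \tag{2}
$$

**Theorem 1:** *Assume (C1)–(C4) and $\delta_n=o(n^{-1/2})$, and put $R_n(b)=\sqrt n\{T(b)-\theta\}-L_n$.*

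*(i) Suppose that (2) holds. For every $\hat\beta$ satisfying (1) and every bounded Lipschitz function $\Phi$ on $\ell^\infty(\mathcal G)$,*

$$
E_U\Phi\{R_n(\tilde\beta)\}\to_p E\Phi(G), \tag{3}
$$

*where $E_U$ integrates over $U$ alone. Moreover,*

$$
\sqrt n\{T(\tilde\beta)-\theta_N\}\to_d G_0+G\quad\text{in }\ell^\infty(\mathcal G). \tag{4}
$$

*(ii) Suppose that (C5) holds and (2) fails. Then there is a $\hat\beta$ satisfying (1) for which $\sqrt n\{T(\mathrm{id};\tilde\beta)-\theta_N(\mathrm{id})\}$ converges along a subsequence to a distribution with positive mean. In particular, it has no centred normal limit.*

Lemma 1 below shows that $\chi(s)\le Cs^{-\gamma}$ for some $\gamma>0$. Thus $\delta_n=n^{-3/4}$ always satisfies (2), and $\chi$ need not be estimated. Conversely, $\chi(s)\ge\chi(1)/s$ for $s\ge1$, so (2) always requires $n\delta_n/\log n\to\infty$.

Under (C5) and for $d\ge3$, two examples show that the exact threshold depends on the covariate distribution.

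- Let $x$ be uniform on an ellipsoid. Then $E(|x-x^*|^{-1}\mid u)$ is of the order of the inverse diameter of the section at $u$, which is integrable in $u$. Hence $\chi(s)\asymp1/s$, and (2) is equivalent to $n\delta_n/\log n\to\infty$.
- Let $x$ be normal. Then $|x-x^*|$ is independent of $u$ and has an integrable reciprocal, and $\int\min\{p(u),1/s\}\,du\asymp(\log s)^{1/2}/s$ as $s\to\infty$. Hence $\chi(s)\asymp(\log s)^{1/2}/s$, and (2) is equivalent to $n\delta_n/\{\log n\,(\log\log n)^{1/2}\}\to\infty$.

The estimator constructed for part (ii) is tailored to the underlying distribution. Without perturbation there is also a counterexample that uses the data alone. Start from any $\hat\beta$ satisfying (1), and let $\beta^\dagger$ maximise $T(\mathrm{id};b)$ over $|b-\hat\beta|\le n^{-3/4}$. Then $\beta^\dagger$ satisfies (1) with the same $\phi$. If $\tau^2(\mathrm{id})>0$, then (3) shows that, for each $A$, this ball contains a $b$ with $R_n(\mathrm{id};b)>A$ with probability tending to one. Therefore

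$$
\sqrt n\{T(\mathrm{id};\beta^\dagger)-\theta_N(\mathrm{id})\}\to_p+\infty .
$$

This happens even in a normal linear model with $\pi\equiv1/2$ and simple random sampling. So the theorem of Shao and Wang (2019) does not hold for all estimators satisfying (1). Here we read their (A7) as differentiability at the true index, since donor probabilities jump at directions where two respondents exchange order. We make no claim about unperturbed NNI with a particular estimator such as SIR or SAVE.

The conditional limit (3) also allows the matching variance to be removed. Draw $\tilde\beta_1,\dots,\tilde\beta_M$ using independent copies of $U$, and let $T_{\rm med}(g)$ be a median of $T(g;\tilde\beta_1),\dots,T(g;\tilde\beta_M)$. Let $\check\beta$ be the draw minimising $\|T(\tilde\beta_m)-T_{\rm med}\|$, and keep only the file imputed along $\check\beta$.

**Theorem 2:** *Assume (C1)–(C4), (1), (2) and $\delta_n=o(n^{-1/2})$, and let $M\to\infty$ at any rate. Then*

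$$
\|\sqrt n\{T(\check\beta)-\theta\}-L_n\|\to_p0\qquad\text{and}\qquad\sqrt n\{T(\check\beta)-\theta_N\}\to_dG_0 .
$$

Suppose, for example, that the weights are equal, $\rho=0$, and $\pi$ depends on $x$ only through $u$. Then $D_g=0$ and

$$
\sigma_0^2(g)=\operatorname{var}\mu_g(u)+E[\operatorname{var}\{g(y)\mid x\}/\pi(x)].
$$

This is the efficiency bound for an unrestricted outcome model (Hahn, 1998). The selected file attains it for all $g\in\mathcal G$ at once. Theorem 2 is a first-order result and gives no rate in $M$.

Both theorems have the following standard consequences.

- Suppose that $\mathcal G$ contains the indicators and $F$ has a positive continuous density on a neighbourhood of $[F^{-1}(s_1),F^{-1}(s_2)]$, where $0<s_1<s_2<1$. The delta method (van der Vaart, 1998, Lemma 21.4) gives convergence of the imputed quantile process on $[s_1,s_2]$. Its limit at level $s$ is the limit at $g_t$, $t=F^{-1}(s)$, divided by $-F'(t)$.
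- The estimator $\hat Y_I/N$ of Shao and Wang (2019) equals $(\hat N/N)T(\mathrm{id};b)$. Suppose that (C2) holds in probability and $\sqrt n(\hat N/N-1)\to_dN(0,\varsigma^2)$ under the design. The conditional limits above do not depend on $\mathcal S$, so this estimator is asymptotically normal with the additional variance $\theta(\mathrm{id})^2\varsigma^2$.
- With a fixed number of imputation classes, the theorems apply to each class, and the classes are independent given $\mathcal S$.

We now prepare the proofs. Constants $c,C>0$ do not depend on $n$, and inequalities are asserted for large $n$. Fix $\Lambda>0$ and let $\mathcal B=\{b:|b-\beta|\le2\Lambda n^{-1/2}\}$. A *window* $\nu$ is the uniform distribution on a ball of radius $\delta_n$ whose centre is within $\Lambda n^{-1/2}$ of $\beta$.

A probability is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the directions and test functions involved. The complementary event is *overwhelming*. Let $\mathcal D=\{(x_i,a_i):i\le n\}$. Given $\mathcal D$, the $y_i$ are independent and the $e_i(g)$ are centred.

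Put $H(x)=1+|x|+1/\pi(x)+r(u)$. It has all moments, because $1+r(u)\le E\{1/\pi(x)\mid u\}$. Choose $j_n\to\infty$ so slowly that $EH^{j_n^2}\le n$, and set $B=\max(n^{1/j_n},\log^2n)$. Then $B=n^{o(1)}$, and the event $\max_iH(x_i)\le B$ is overwhelming by Markov's inequality.

The total weight of the recipients of unit $i$, and its centred version, are

$$
K_i(b)=\sum_jv_j(1-a_j)I\{l_b(j)=i\},\qquad k_i(b)=K_i(b)-a_ir(u_i).
$$

Write $x=(u,z)$ with $z\in\beta^\perp$, and let $\lambda(b)=n\{b/(b'\beta)-\beta\}$. Seen from unit $i$, matching along $b$ places unit $j$ at position $n(u_j-u_i)+\lambda(b)'(z_j-z_i)$.

On $\mathcal B$, the map $\lambda$ is $2n$-Lipschitz and $|\lambda|\le C\sqrt n$. For a unit vector $\eta\perp\beta$, the function $\eta'\lambda(b)$ has slope at least $n/2$ along lines parallel to $\eta$. Its density under a window with $\delta_n>0$ is therefore at most $C/(n\delta_n)$.

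We compare the sample near one unit with a Poisson process. Given $x=(u,z)$, let $\Pi$ have points $(t,z^*,a^*,v^*)$ with intensity $f_{a^*}(u,z^*)\,dt\,dz^*$, where the marks $v^*$ follow the empirical distribution of $v_1,\dots,v_n$. Under direction $b$, give each point the position $t+\lambda(b)'(z^*-z)$, and add a respondent at position 0. Let $K^*(b)$ be the total weight of its recipients. Define

$$
\begin{aligned}
\Gamma_h(b_1,b_2)&=E[a\,h(x)\operatorname{cov}\{K^*(b_1),K^*(b_2)\mid x\}],\\
\bar\Gamma(b_1,b_2)&=E[a\{1+\sigma^2(x)\}\,|\operatorname{cov}\{K^*(b_1),K^*(b_2)\mid x\}|].
\end{aligned}
$$

**Lemma 1:** *For directions in $\mathcal B$ and every window $\nu$, the following hold.*

*(a) $E\{K^*(b)\mid x\}=r(u)$ and $\operatorname{var}\{K^*(b)\mid x\}=\omega_nr(u)+r(u)^2/2$.*

*(b) $\int\bar\Gamma(b_1,b_2)\,\nu(db_2)\le C\chi(n\delta_n)$.*

*(c) For some $\gamma>0$, $\chi(s)\le Cs^{-\gamma}$ and $\bar\Gamma(b_1,b_2)\le C|\lambda(b_1)-\lambda(b_2)|^{-\gamma}$.*

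*(d) Under (C5), $\iint\Gamma_{\sigma^2}\,d\nu\,d\nu\ge c\chi(n\delta_n)$.*

**Proof:** For fixed $b$, the positions of respondents and nonrespondents are independent homogeneous Poisson processes with rates $p_1$ and $p_0$. The cell of the added respondent has length $(E_1+E_2)/(2p_1)$, where $E_1,E_2$ are independent standard exponentials. Given this length, $K^*$ is compound Poisson with rate $r(E_1+E_2)/2$, and its marks have mean 1 and second moment $\omega_n$. This proves (a) and shows that $\|K^*\|_4\le C(1+r)$ given $x$.

Let $\nabla_\xi$ denote the change caused by adding a point $\xi$. For square integrable Poisson functionals, Theorem 1.1 of Last and Penrose (2011) states that $\operatorname{cov}(X,Y)=\sum_{k\ge1}\langle E\nabla^kX,E\nabla^kY\rangle/k!$. The inner products are taken with respect to powers of the intensity measure, which we write as $d\xi$. Applying the Cauchy–Schwarz inequality, and separately keeping only the first term, gives

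$$
|\operatorname{cov}(X,Y)|\le\int\|\nabla_\xi X\|_2\|\nabla_\xi Y\|_2\,d\xi,\qquad \operatorname{var}X\ge\int(E\nabla_\xi X)^2\,d\xi. \tag{5}
$$

A point added at position $s$ changes $K^*$ only if no respondent lies between 0 and $s$, and then by at most $C+K^*$. Hence $\|\nabla_\xi K^*\|_2\le C(1+r)e^{-p_1|s|/4}$. Put $\Delta=\{\lambda(b_1)-\lambda(b_2)\}'(x^*-x)$. For $k>0$,

$$
\int e^{-k|t|-k|t+\Delta|}\,dt=(|\Delta|+1/k)e^{-k|\Delta|}. \tag{6}
$$

Since $p/p_1=1+r$, (5) and (6) give

$$
|\operatorname{cov}\{K^*(b_1),K^*(b_2)\mid x\}|\le C(1+r)^3E(e^{-p_1|\Delta|/8}\mid x). \tag{7}
$$

By the density bound for $\eta'\lambda(b_2)$, the $\nu$-average of the exponential is at most $\min\{1,C/(n\delta_np_1|x-x^*|)\}$. This proves (b).

For (c), take a unit vector $\eta\perp\beta$. As $f$ is bounded, for $0<\epsilon<1$ and $R\ge1$,

$$
P\{p(u)|\eta'(x-x^*)|\le\epsilon\}\le2P(|x|>R)+\int_{-R}^R\min\{p(u),CR^{d-2}\epsilon/p(u)\}\,du .
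$$

The integral is at most $CR^{d/2}\epsilon^{1/2}$. With $R=\epsilon^{-1/(3d)}$, the right side is at most $C\epsilon^{1/3}$. By (C1), $W$ has a moment of order greater than one. Hölder's inequality now gives

$$
E\big[W\min\{1,(s\,p(u)|\eta'(x-x^*)|)^{-1}\}\big]\le Cs^{-\gamma}
$$

uniformly in $\eta$. Together with (7), this proves (c).

For (d), a nonrespondent of weight $v^*$ added at position $s$ has $E\nabla_\xi K^*=v^*e^{-2p_1|s|}$. Apply the second inequality in (5) to $\int K^*d\nu$, keeping only nonrespondent points. By (6), (C5) and $\omega_n\ge1$,

$$
\operatorname{var}\Big(\int K^*d\nu\,\Big|\,x\Big)\ge cE\Big(\iint e^{-2p|\Delta|}\,d\nu\,d\nu\,\Big|\,x\Big).
$$

Under $\nu$, the variable $\lambda(b)'(x^*-x)$ lies in an interval of length $4n\delta_n|x-x^*|$. Divide this interval into pieces of length $1/p$. Two independent copies fall in the same piece with probability at least $1/(1+4n\delta_np|x-x^*|)$. Since $W$ is bounded under (C5), (d) follows. ■

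Set $\kappa=\min(\alpha/20,\gamma/4)$.

**Lemma 2:** *For $b_1,b_2\in\mathcal B$ and nonrandom $h$ with $|h|\le n^\kappa$, it is overwhelming that $\max_i|k_i(b_1)|\le B^3$ and*

$$
\Big|n^{-1}\sum_ik_i(b_1)h(x_i)\Big|\le n^{-\kappa},\qquad\Big|n^{-1}\sum_ik_i(b_1)k_i(b_2)h(x_i)-\Gamma_h(b_1,b_2)\Big|\le n^{-\kappa}.
$$

**Proof:** Condition on covariates with $\max_iH(x_i)\le B$, and order the units along $b_1$. Each responds independently with probability at least $1/B$. A run of $\lceil B^2\rceil$ nonrespondents therefore occurs with probability at most $ne^{-B}$. This proves the first bound.

Next we couple $(K_i(b_1),K_i(b_2))$ with $(K^*(b_1),K^*(b_2))$, given $a_i=1$ and $x_i=(u,z)$ with $|x_i|\le B$. Let $\ell=n^{\alpha/8}$. Let $\mathcal A$ be the set of $(t,z^*)$ with $|z^*|\le B$ whose position under $b_1$ or $b_2$ lies in $[-\ell,\ell]$. This set does not depend on $u$, and its volume is at most $C\ell B^{d-1}$.

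Each other unit, represented by $(n(u_j-u),z_j,a_j,v_j)$, falls in $\mathcal A$ with probability at most $C\ell B^{d-1}/n$. By Le Cam's Poisson approximation, the units in $\mathcal A$ are within total variation distance $C\ell^2B^{2d}/n$ of a Poisson process with the same intensity. The distance from that process to the restriction of $\Pi$ is at most the $L^1$ distance of the intensities, which is bounded by

$$
C\ell B^{d-1}/n+\sum_{a=0,1}\int_{\mathcal A}|f_a(u+t/n,z^*)-f_a(u,z^*)|\,dt\,dz^*. \tag{8}
$$

On $\mathcal A$ we have $|t/n|\le\epsilon_n=CBn^{-1/2}$. The function $\varpi_a(s,z^*)=\int|f_a(u+s,z^*)-f_a(u,z^*)|\,du$ is subadditive in $s$. Hence, by (C3),

$$
\int\sup_{|s|\le\epsilon_n}\varpi_a(s,z^*)\,dz^*\le\epsilon_n^{-1}\int_{-2\epsilon_n}^{2\epsilon_n}\!\int\varpi_a(s,z^*)\,dz^*\,ds\le C\epsilon_n^\alpha .
$$

Integrating (8) against the bounded density of $x_i$ over $|x_i|\le B$ therefore gives at most $\ell n^{-\alpha/2+o(1)}$.

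It is negligible that the sample has a unit with $|z_j|>B$. After the same integration, the expected number of points of $\Pi$ with $|z^*|>B$ and a position in $[-\ell,\ell]$ is at most $C\ell B^{d-1}P(|x|>B)$, which is also negligible.

Outside these events, the coupled recipient weights agree provided that $\Pi$ has a respondent within distance $\ell$ on each side of 0 under both directions. The integrated probability that this fails is at most $4\int_{-B}^Bp_1e^{-\ell p_1}du\le CB/\ell$. The coupling thus fails with total probability at most $n^{-\alpha/8+o(1)}$.

Now clip each $k_i$ at $\pm B^3$, which overwhelmingly changes nothing. Clipping $K^*-r$ changes the relevant expectations by a negligible amount, because $K^*$ is at most $C$ times a sum of two geometric variables with mean $r$. By the coupling and Lemma 1(a), the two clipped averages have expectations within $n^{\kappa-\alpha/8+o(1)}=o(n^{-\kappa})$ of 0 and $\Gamma_h$, respectively.

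Changing one pair $(x_j,a_j)$ affects only its own summand and those of the respondents adjacent to its old and new positions. Each clipped average therefore changes by at most $CB^6n^{\kappa-1}$. The bounded differences inequality completes the proof. ■

Let $J=\lceil n^{\kappa/4}\rceil$. We replace each $g\in\mathcal G$ by a coarse version,

$$
\mathrm{id}^\circ(y)=\max\{-J,\min(y,J)\},\qquad g_t^\circ(y)=I\{F(y)\le\lfloor JF(t)\rfloor/J\}.
$$

There are at most $J+2$ such functions. Define

$$
\begin{aligned}
Z(g;b)&=n^{-1/2}\sum_ik_i(b)e_i(g),\\
Z^\circ(g;b)&=Z(g^\circ;b)\,I\{\max_i|k_i(b)|\le B^3\},\\
S_n(g)&=n^{-1/2}\sum_i\{v_i\zeta_i(g)+a_ir(u_i)e_i(g)\}.
\end{aligned}
$$

By (1) and $\sup_g|D_g|<\infty$, we have $L_n=S_n+\sqrt nD'(\hat\beta-\beta)+o_p(1)$.

**Lemma 3:** *There are events $\Omega_n$, not depending on $b$, with $P(\Omega_n)\to1$ and the following property. For each $\epsilon>0$ and $b\in\mathcal B$, it is negligible that $\Omega_n$ occurs and*

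$$
\|\sqrt n\{T(b)-\theta\}-S_n-\sqrt nD'(b-\beta)-Z^\circ(b)\|>\epsilon .
$$

**Proof:** Put $m_{g,b}(x)=\int_0^1\dot\mu_g\{u+s(b-\beta)'x\}\,ds$, so that $\mu_g(u)=\mu_g(b'x)-(b-\beta)'x\,m_{g,b}(x)$. Direct substitution gives

$$
\begin{aligned}
\sqrt n\{T(g;b)-\theta(g)\}={}&S_n(g)+Z(g;b)+n^{-1/2}\sum_jv_j\{\mu_g(b'x_{l_b(j)})-\mu_g(b'x_j)\}\\
&+\sqrt n(b-\beta)'\,n^{-1}\sum_i\{v_i(1-a_i)-K_i(b)\}\,x_i\,m_{g,b}(x_i).
\end{aligned}
$$

Consider the third term on the overwhelming event that $\max_iH(x_i)\le B$ and there is no run of $\lceil B^2\rceil$ nonrespondents. Each gap between consecutive index values is crossed by at most $B^2$ recipient–donor pairs. The range of the index is $O(B)$, and $|\dot\mu_g|\le B^C$ on it. The third term is therefore at most $n^{-1/2+o(1)}$, uniformly in $g$.

For the fourth term, fix a polynomially bounded function $h$. After truncation to $H\le B$, Lemma 2 and Hoeffding's inequality show that, overwhelmingly,

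$$
n^{-1}\sum_i\{v_i(1-a_i)-K_i(b)\}h(x_i)=E[\{1-a-ar(u)\}h(x)]+o(1)
$$

and $n^{-1}\sum_i\{v_i+K_i(b)\}|h(x_i)|\le C_h$. By (C4) and the Arzelà–Ascoli theorem, for every $\epsilon_1>0$ there is a finite subset of $\mathcal G$ with this property: each $g$ has a representative $\bar g$ in it such that

$$
|m_{g,b}(x)-\dot\mu_{\bar g}(u)|\le\epsilon_1(1+|x|)^C\quad\text{for all }x\text{ and }b\in\mathcal B .
$$

The exponent $C$ does not depend on $\epsilon_1$. Apply the preceding bounds to the coordinates of $x\dot\mu_{\bar g}(u)$ and to $(1+|x|)^{C+1}$. The average in the fourth term is then overwhelmingly within $C\epsilon_1$ of $D_g$, uniformly in $g$.

It remains to bound $Z(g-g^\circ;b)$ when $\max_i|k_i(b)|\le B^3$. Let $Y_i=|y_i|I(|y_i|>n^{1/q})$, and let $\Omega_n$ be the event that

$$
\sum_i\{Y_i+E(Y_i\mid x_i)\}\le n^{1/q}\log n,\qquad n^{-1}\sum_iE\{y_i^2I(|y_i|>J)\mid x_i\}\le J^{2-q}\log n .
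$$

Markov's inequality gives $P(\Omega_n)\to1$.

For $g=\mathrm{id}$, the part of $g-g^\circ$ on $|y|>n^{1/q}$ contributes at most $n^{1/q-1/2+o(1)}$ on $\Omega_n$. Given $\mathcal D$, the remaining part contributes a sum of independent centred terms bounded by $n^{1/q-1/2+o(1)}$. The second condition in $\Omega_n$ depends only on $\mathcal D$ and bounds the variance of this sum by $n^{o(1)}J^{2-q}$. Bernstein's inequality makes any fixed deviation negligible.

For the indicators, divide $[0,1]$ into $J$ equal coarse cells and $nJ$ equal fine cells, and recall that $F(y)$ is uniform. By the inequalities of Hoeffding and Bernstein, it is overwhelming that

$$
n^{-1}\sum_iP\{F(y_i)\in A\mid x_i\}\le2/J
$$

for all coarse cells $A$, and that

$$
\sum_i[I\{F(y_i)\in A\}+P\{F(y_i)\in A\mid x_i\}]\le n^{1/4}
$$

for all fine cells $A$. The first bound, Bernstein's inequality given $\mathcal D$ and a union bound control $Z(g_t-g_t^\circ;b)$ when $F(t)$ is on the fine grid. The second bounds the oscillation within a fine cell by $B^3n^{-1/4}$. ■

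**Lemma 4:** *Let $m\le J+2$ and let $\Phi:\mathbb R^m\to\mathbb R$ be 1-Lipschitz for the maximum norm. Put $\Phi_J(z)=E\Phi(z+\mathcal N/J)$, with $\mathcal N$ standard normal. Then $|\Phi_J-\Phi|\le CJ^{-1/2}$ and $\sum_k|\partial_k\Phi_J|\le1$. The second and third partial derivatives of $\Phi_J$ are bounded by $J$ and $2J^2$.*

*Let $X$ be a sum of $n$ independent centred vectors whose coordinates are bounded by $2JB^3n^{-1/2}$. If $\operatorname{cov}X$ is entrywise within $Cn^{-\kappa}$ of a covariance matrix $\Sigma$, then $E\Phi(X)=E\Phi\{N(0,\Sigma)\}+o(1)$, uniformly in $\Phi$, $X$ and $\Sigma$.*

**Proof:** The bounds on $\Phi_J$ follow from the Lipschitz property and Gaussian integration by parts. Following Lindeberg, replace the summands one at a time by Gaussian vectors with the same covariance. This changes $E\Phi_J$ by at most $Cm^3J^2(JB^3)^3n^{-1/2}=o(1)$. Gaussian interpolation between the two covariance matrices changes it by at most $Cm^2Jn^{-\kappa}=o(1)$. ■

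**Proof of Theorem 1(i):** Write $\chi_n=\chi(n\delta_n)$ and take $\Phi$ bounded and 1-Lipschitz. The main step is to prove that

$$
\sup_\nu\Big|\int\Phi\{Z^\circ(b)\}\,\nu(db)-E\Phi(G)\Big|\to_p0, \tag{9}
$$

where the supremum is over all windows. We regard $Z^\circ(b)$ as a vector with at most $J+2$ coordinates.

*Exceptional directions.* Condition (2) implies $n\delta_n\to\infty$, so every window has density at most $Cn^d$. Apply Lemma 2 to the functions

$$
h(x)=\operatorname{cov}\{g_1^\circ(y),g_2^\circ(y)\mid x\},\qquad g_1,g_2\in\mathcal G .
$$

They satisfy $|h|\le\min\{J^2,1+\sigma^2(x)\}$. By Fubini's theorem and Markov's inequality, for every $A$ the pairs $(b_1,b_2)$ at which some conclusion of Lemma 2 fails have Lebesgue measure at most $n^{-A}$, with probability tending to one. The same holds for single directions $b_1=b_2$.

Thus, on a $\mathcal D$-measurable event of probability tending to one, the exceptional directions and pairs have mass at most $1/n$ under every $\nu$ and $\nu\otimes\nu$. In the next two steps we fix such a $\mathcal D$.

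*Conditional mean.* At a nonexceptional $b$, Lemmas 1(a), 2 and 4 give $E[\Phi\{Z^\circ(b)\}\mid\mathcal D]=E\Phi(G_n^\circ)+o(1)$ uniformly. Here $G_n^\circ(g)=\sqrt{\omega_n}\,G_1(g^\circ)+G_2(g^\circ)$, and $G_1,G_2$ are independent centred Gaussian processes with covariances $E\{ar\,e(g_1)e(g_2)\}$ and $E\{ar^2e(g_1)e(g_2)\}/2$.

The functions $a\sqrt r\,e(g_t)$ and $ar\,e(g_t)$ are differences of families that are monotone in $t$, have square integrable envelopes, and are $L^2$-continuous in $F(t)$. By bracketing, $G_1$ and $G_2$ are tight, with paths uniformly continuous in $F(t)$. Also $E\{(r+r^2)y^2I(|y|>J)\}\to0$. Hence $G_n^\circ\to_dG$.

It follows that $X_\nu=\int\Phi_J\{Z^\circ(b)\}\,\nu(db)$ satisfies $E(X_\nu\mid\mathcal D)\to E\Phi(G)$ uniformly in $\nu$.

*Concentration.* Let $X_\nu^{(i)}$ be the value of $X_\nu$ when $y_i$ is replaced by a conditionally independent copy $y_i^*$, and let $V=\sum_i(X_\nu^{(i)}-X_\nu)^2$. For functions of independent variables, Theorem 2 of Boucheron, Bousquet, Lugosi, and Massart (2005) gives

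$$
\|X_\nu-EX_\nu\|_Q\le4\,(Q\|V\|_{Q/2})^{1/2},\qquad Q\ge2. \tag{10}
$$

We use this conditionally on $\mathcal D$, with $Q=\log n$.

Put $\Delta_i(g)=g^\circ(y_i^*)-g^\circ(y_i)$, and set $k_i(b)=0$ wherever the indicator in $Z^\circ$ vanishes. Taylor's formula gives

$$
X_\nu^{(i)}-X_\nu=n^{-1/2}\int k_i(b)\sum_g\partial_g\Phi_J\{Z^\circ(b)\}\,\Delta_i(g)\,\nu(db)+O(J^5B^6/n),
$$

where the sum runs over the distinct coordinates. Square, sum over $i$, and use $\sum_g|\partial_g\Phi_J|\le1$ to obtain

$$
V\le2\iint\max_{g_1,g_2}\Big|n^{-1}\sum_ik_i(b_1)k_i(b_2)\Delta_i(g_1)\Delta_i(g_2)\Big|\,\nu(db_1)\nu(db_2)+CJ^{10}B^{12}/n .
$$

Each inner average has conditional mean $2n^{-1}\sum_ik_i(b_1)k_i(b_2)h(x_i)$. In absolute value this is at most $2\bar\Gamma(b_1,b_2)+2n^{-\kappa}$ at nonexceptional pairs, and at most $2J^2B^6$ everywhere.

By Hoeffding's inequality, the deviation of each average from its mean has $L^Q$ norm at most $CJ^2B^6(Q/n)^{1/2}$. The sum of these norms over all pairs of coordinates is $o(n^{-\kappa})$. Minkowski's inequality and Lemma 1(b) now give

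$$
\|V\|_{Q/2}\le C(\chi_n+n^{-\kappa}).
$$

By (2), the right side of (10) tends to zero uniformly in $\nu$. Therefore $P(|X_\nu-EX_\nu|>\epsilon)\le\{o(1)\}^{\log n}$, which is negligible.

Take a union bound over an $n^{-2}$-net of centres of polynomial size. Every window is within total variation distance $C/n$ of a window centred on this net. This proves (9).

*Conclusion.* The same Fubini argument applies to Lemma 3. With probability tending to one, the directions at which its error exceeds $\epsilon$ have mass at most $1/n$ under every window. Both this statement and (9) hold for all windows simultaneously. They therefore hold for the window centred at $\hat\beta$ whenever $|\hat\beta-\beta|\le\Lambda n^{-1/2}$.

On that window, $\|\sqrt nD'(b-\hat\beta)\|\le C\sqrt n\,\delta_n\to0$. Letting $\epsilon\to0$ and $\Lambda\to\infty$ proves (3).

The process $L_n-\sqrt n(\theta_N-\theta)$ is a sum of independent centred terms over $\mathcal P$. Since $\sum(v_i-1)=0$, its variance at $g$ tends to $\sigma_0^2(g)$. Lindeberg's condition holds because the $v_i$ are bounded.

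Its term in $\phi$ is a bounded linear image of a $d$-dimensional sum. The other terms are differences of monotone, $L^2$-continuous families as above. The bracketing central limit theorem for independent summands (van der Vaart & Wellner, 1996, Theorem 2.11.9) thus gives

$$
L_n-\sqrt n(\theta_N-\theta)\to_dG_0. \tag{11}
$$

This process does not involve $U$, so (3) shows that it is asymptotically independent of $R_n(\tilde\beta)$. This proves (4). ■

**Proof of Theorem 1(ii):** Work along a subsequence on which $\chi_n\log n\ge c_1>0$. Lemma 1(c) gives $n\delta_n\le C(\log n)^{1/\gamma}$. Put $m=\lceil\exp\{c_1\kappa/(4\chi_n)\}\rceil$. Since $\chi_n\le EW$,

$$
2\le m\le J,\qquad c\le\chi_n\log m\le C. \tag{12}
$$

Fix a unit vector $\eta\perp\beta$, and let $\nu_k$ be the window centred at $\beta+2kn^{-3/4}\eta$, for $k=1,\dots,m$. Let

$$
X_k=\int Z^\circ(\mathrm{id};b)\,\nu_k(db),
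$$

and let $\hat\beta$ be the centre with the largest $X_k$. This is a function of the observed data, since $k_i(b)=0$ for nonrespondents. It satisfies (1) with $\phi=0$, because $Jn^{-3/4}=o(n^{-1/2})$.

Let $h(x)=\operatorname{var}\{\mathrm{id}^\circ(y)\mid x\}$. By Lemma 2 and Fubini's theorem, there is a $\mathcal D$-measurable event $\Omega_n^*$, with probability tending to one, on which the following two statements hold:

- The conditional covariance kernel of $Z^\circ(\mathrm{id};\cdot)$ is within $2n^{-\kappa}$ of $\Gamma_h$ in every $L^2(\nu_k\otimes\nu_l)$.
- The $\nu_k$-average of its conditional variance is at most $C$ for every $k$.

Fix $\mathcal D$ in this event. Directions in different windows have $|\lambda(b_1)-\lambda(b_2)|\ge n^{1/4}$. By Lemma 1(c), $|\operatorname{cov}(X_k,X_l\mid\mathcal D)|\le Cn^{-\kappa}$ for $k\ne l$.

Moreover, $|\Gamma_h-\Gamma_{\sigma^2}|\le CE|h-\sigma^2|\le CJ^{1-q/2}=o(\chi_n)$. Lemma 1(d) therefore gives $\operatorname{var}(X_k\mid\mathcal D)\ge c\chi_n$.

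The maximum of $m\ge2$ independent centred normal variables with variances at least $c\chi_n$ has mean at least a constant times $(\chi_n\log m)^{1/2}$. Applying Lemma 4 with $\Phi$ equal to the maximum, and then (12), we get

$$
E(\max_kX_k\mid\mathcal D)\ge c_2>0. \tag{13}
$$

To pass from the mean to the limit distribution, we bound a second moment. Let $\xi_i$ be independent centred elements of a separable Hilbert space with norm $|\cdot|$. Suppose that $|\xi_i|\le A$ and that the covariance operator of $\sum\xi_i$ has norm $s^2$. The inequality of Talagrand (1996), in moment form, states that

$$
\big(E\big|\textstyle\sum\xi_i\big|^Q\big)^{1/Q}\le C\big(E\big|\sum\xi_i\big|+s\sqrt Q+AQ\big),\qquad Q\ge2 .
$$

Apply this to $Z^\circ(\mathrm{id};\cdot)$ in $L^2(\nu_k)$, with $Q=2+\log m$ and $A=2JB^3n^{-1/2}$. The first term on the right is bounded on $\Omega_n^*$. Schur's test and Lemma 1(b) give $s^2\le C\chi_n+2n^{-\kappa}$. By (12), the whole right side is bounded. Hence

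$$
E\Big\{\max_k\int Z^\circ(\mathrm{id};b)^2\,\nu_k(db)\,\Big|\,\mathcal D\Big\}\le Cm^{2/Q}\le C. \tag{14}
$$

By (13) and (14), the variable $Z_n^*=Z^\circ(\mathrm{id};\tilde\beta)I(\Omega_n^*)$ has mean at least $c_2/2$ and bounded second moment. Lemma 3 and a union bound over the $m$ centres give

$$
\sqrt n\{T(\mathrm{id};\tilde\beta)-\theta_N(\mathrm{id})\}=\big[S_n(\mathrm{id})-\sqrt n\{\theta_N(\mathrm{id})-\theta(\mathrm{id})\}\big]+Z_n^*+o_p(1).
$$

The bracket has mean zero and bounded variance. Its sum with $Z_n^*$ is therefore tight and uniformly integrable, and every subsequential limit has mean at least $c_2/2$. ■

**Proof of Theorem 2:** Given the data, the $R_n(\tilde\beta_m)$ are i.i.d. By (3) and Chebyshev's inequality,

$$
M^{-1}\sum_{m=1}^M\Phi\{R_n(\tilde\beta_m)\}\to_pE\Phi(G). \tag{15}
$$

Since $G$ is tight, this convergence is uniform over functions $\Phi$ with a common bound and Lipschitz constant (van der Vaart & Wellner, 1996, Section 1.12).

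Fix $\epsilon>0$ and a Lipschitz function $\varphi$ with $I(s\ge2\epsilon)\le\varphi(s)\le I(s>\epsilon)$. Apply (15) to $\Phi(z)=\varphi\{\pm z(g)\}$, uniformly in $g$. Because $\sup_g\tau^2(g)<\infty$, we have $\sup_gP\{G(g)>\epsilon\}<1/2$. Hence, with probability tending to one, the coordinatewise median $R_{\rm med}=\sqrt n(T_{\rm med}-\theta)-L_n$ has norm at most $2\epsilon$.

The support of a tight centred Gaussian measure contains the origin, so $P(\|G\|<\epsilon)>0$. By (15), with probability tending to one some draw has $\|R_n(\tilde\beta_m)\|\le2\epsilon$. The definition of $\check\beta$ then gives

$$
\|R_n(\check\beta)\|\le\|R_n(\tilde\beta_m)-R_{\rm med}\|+\|R_{\rm med}\|\le6\epsilon .
$$

This proves the first assertion, and (11) gives the second. ■

## 3. Numerical results

We evaluate the limits in the two models of Shao and Wang (2019) with $N(0,4)$ errors. No new simulation was run. In their scaling, $x$ is trivariate normal, the index $u$ is $N(3,5.5)$, and $\pi=1/\{1+\exp(-0.4-0.1u)\}$. The link is $u$ or $u^2/2$. The weights are equal and the target is the superpopulation mean, so we take $\omega=1$ and $\rho=0$. Conditions (C1)–(C4) hold, and $D_g=0$.

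Here $E(1/\pi)=1+e^{-0.6725}\approx1.510$ and $E\pi\approx0.666$. The variance of $\mu(u)$ is 5.5 for the linear link and 64.625 for the quadratic link. For the mean,

$$
\sigma_0^2=\operatorname{var}\mu(u)+4E(1/\pi),\qquad\tau^2=2E(1/\pi-\pi)\approx1.69 .
$$

**Table 1.** Standard deviations of the imputed mean. The simulated values are from Table 1 of Shao and Wang (2019). The last two columns are asymptotic values.

| Link | $n$ | Simulated, true index | Simulated, SAVE | Theorem 1 | Theorem 2 |
|---|---|---|---|---|---|
| Linear | 200 | 0.252 | 0.258 | 0.257 | 0.240 |
| Linear | 500 | 0.164 | 0.167 | 0.163 | 0.152 |
| Quadratic | 200 | 0.597 | 0.600 | 0.601 | 0.594 |
| Quadratic | 500 | 0.383 | 0.387 | 0.380 | 0.376 |

The values from Theorem 1 are close to those simulated for unperturbed NNI. In both models, the selection in Theorem 2 lowers the part of the limiting variance caused by nonresponse from 3.73 to 2.04, a reduction of about 45%.
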